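# On the Suboptimality of Sliced Inverse Regression Under a Total Variation Condition

Claude

*Autonomous unpublished manuscript*

Zhu, Miao, and Peng (2006) studied sliced inverse regression (SIR) with a diverging number $p$ of covariates, under a bound on the total variation of the inverse regression curve. We determine the best accuracy that such a bound permits. Let $V$ be the bound, and let $\lambda$ be a small lower bound on the nonzero eigenvalues of the SIR matrix. Suppose that the covariates are centered and normal (or suitably sub-Gaussian), that the structural dimension is bounded, and that $\log n\le p\lesssim n$ and $1\lesssim V\le \sqrt{np}/\log n$. Then the minimax squared error for the central dimension-reduction space has order $\min\{1,\ p/(n\lambda)+pV^2/(n^3\lambda^4)\}$. Already with one index, SIR with any nonrandom slice size has worst-case error of order at least $\min\{1,\ pV/(n^2\lambda^3)\}$, so it can be inconsistent when the minimax risk vanishes. An adaptive estimator based on taut strings attains the minimax rate. When $p^3\le nV^2$, it also determines the dimension at the optimal threshold. It takes exponential time, and a lower bound for low-degree polynomials suggests a computational barrier, although no sparsity is assumed.

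KEY WORDS: Central dimension-reduction space; Dimension determination; Minimax lower bound; Sliced inverse regression; Taut string; Total variation.

## 1. INTRODUCTION

Many regressions with a large number of covariates can be summarized by a few linear combinations of them. Let $y$ be a response and $\mathbf x\in\mathbb R^p$, and suppose that

$$y\perp\!\!\!\perp \mathbf x\mid(\boldsymbol\beta_1^T\mathbf x,\ldots,\boldsymbol\beta_K^T\mathbf x).\tag{1}$$

The smallest space spanned by such vectors is the central dimension-reduction (CDR) space (Cook 1998). Sliced inverse regression (Li 1991) estimates it from averages of $\mathbf x$ over groups of $c$ observations with neighboring responses.

Hsing and Carroll (1992) and Zhu and Ng (1995) developed the theory for fixed $p$ by controlling the total variation of the curve $E(\mathbf x|y)$. Zhu, Miao, and Peng (2006) let both $p$ and the curve depend on $n$. They allowed a variation of size $o(n^r\sqrt p)$, $r<1/4$, and proved consistency for $p$ up to $o(\sqrt n)$ and fixed $c$. They also gave a consistent criterion for $K$, and raised the question of larger slices.

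Later work mostly replaced total variation by *sliced stability*, which requires that a prescribed number of slices capture most of the variance of the curve. With eigenvalues bounded below, Lin, Zhao, and Liu (2018) showed that SIR is then consistent exactly when $p/n\to0$. Lin, Li, Huang, and Liu (2021) and Huang, Tian, and Lin (2023) allowed the smallest nonzero eigenvalue $\lambda$ to vanish. They obtained the minimax rate $p/(n\lambda)$ for bounded $K$ and showed that SIR attains it.

For one fixed curve, variation and tail conditions imply sliced stability (Neykov, Lin, and Liu 2015). The implication is not uniform over curves, however, and Huang et al. (2023, remark 2) noted that SIR may fail when too many slices are needed. These results therefore do not determine what is possible under the original condition.

We show that both the rate and the optimality of SIR change. In the setting of Section 2, the minimax rate has the additional term $pV^2/(n^3\lambda^4)$, whereas SIR incurs $pV/(n^2\lambda^3)$. For example, take $K=1$ and $p=V=n^{2/5}$, which lies in the range of Zhu et al. (2006). The rate $p/(n\lambda)$ suggests that $\lambda\gg n^{-.6}$ suffices for uniform consistency. In fact $\lambda\gg n^{-.45}$ is necessary and sufficient, and SIR needs $\lambda\gg n^{-.4}$.

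Several of our ideas come from univariate problems. Linear smoothers are suboptimal over total variation balls (Donoho and Johnstone 1998). Lepski and Spokoiny (1999) found the analogous phenomenon for detecting a signal in white noise. Our prior of sparse random bumps is of their type, and the exponent $3/4$ in our threshold $(pV^2/n^3)^{1/4}$ corresponds to their detection rate. Taut strings were studied by Mammen and van de Geer (1997) and Davies and Kovac (2001). Our contribution is the exact order of the risk for the CDR space, jointly in $n,p,\lambda$, and $V$, together with the separation from SIR. The main point of the upper bound is that a heavily undersmoothed taut string supplies optimal weights even when it does not estimate the curve consistently.

Section 2 describes the model. Section 3 treats estimation of the CDR space, and Section 4 treats its dimension. All proofs are in the Appendix.

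## 2. A BRIEF DESCRIPTION OF THE MODEL

We observe $n$ iid copies of $(y,\mathbf x)$, where $y$ has a continuous distribution, $E\mathbf x=0$, and $\boldsymbol\Sigma=\operatorname{cov}(\mathbf x)$ is positive definite and unknown. Put

$$\mathbf z=\boldsymbol\Sigma^{-1/2}\mathbf x,\qquad \mathbf m(y)=E(\mathbf z|y),\qquad \boldsymbol\Psi=\operatorname{cov}\{\mathbf m(y)\}.$$

Let $\mathcal S=\mathcal S_{y|\mathbf z}=\boldsymbol\Sigma^{1/2}\mathcal S_{y|\mathbf x}$ be the standardized CDR space, and let $\mathbf P$ be the projection onto it. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

Fix $\sigma\ge1$ and an integer $K_0\ge 1$. For $0\le K\le K_0$, let $\mathcal M_K(\lambda,V)$ consist of the distributions with $\dim\mathcal S=K$ that satisfy the following conditions.

(A) $E\exp(\mathbf t^T\mathbf z)\le\exp(\sigma^2\|\mathbf t\|^2/2)$ for all $\mathbf t$. For $\mathbf t\perp\mathcal S$, the same bound holds conditionally on $y$.

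(B) There is an interval $J$ with $P(y\notin J)\le n^{-2}$ such that, for all $y_1\le\cdots\le y_n$ in $J$,
$$\sum_{i=1}^{n-1}\|\mathbf m(y_{i+1})-\mathbf m(y_i)\|+\|\mathbf m(y_n)\|\le V.$$

(C) $\mathbf u^T\boldsymbol\Psi\mathbf u\ge\lambda\|\mathbf u\|^2$ for all $\mathbf u\in\mathcal S$.

Condition (A) holds for normal covariates, and it implies $\mathbf m(y)\in\mathcal S$. Condition (B) is a finite-sample counterpart of the variation and tail conditions of Zhu et al. (2006), with $V$ in the role of $n^r\sqrt p$. The ratios of the nonzero eigenvalues are unrestricted.

The letters $b$ and $C$ denote positive constants that depend only on $\sigma$ and $K_0$ and may change from line to line. **All theorems assume** that, for a sufficiently large constant $C_0=C_0(\sigma,K_0)$,

$$n\ge C_0,\qquad \log n\le p\le n/C_0,\qquad 0<\lambda\le 1/C_0,\qquad C_0\le V\le\sqrt{np}/\log n.\tag{2}$$

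The loss of an estimator $\widehat{\mathcal S}$ of $\mathcal S_{y|\mathbf x}$ is

$$L(\widehat{\mathcal S})=\|\mathbf P_{\boldsymbol\Sigma^{1/2}\widehat{\mathcal S}}-\mathbf P\|^2\in[0,1].$$

For one index, this is one minus the usual squared multiple correlation.

To define SIR, sort the sample by $y$ and cut it into $H=n/c$ slices, where $c\ge2$ and $H\ge2$ are integers. Let $\widehat{\boldsymbol\Lambda}$ be the pooled within-slice covariance matrix and $\widehat{\boldsymbol\Sigma}$ the sample covariance matrix. For $K=1$, the SIR estimator $\widehat{\mathcal S}_c$ is spanned by the maximizer of $\mathbf v^T(\widehat{\boldsymbol\Sigma}-\widehat{\boldsymbol\Lambda})\mathbf v/\mathbf v^T\widehat{\boldsymbol\Sigma}\mathbf v$.

## 3. OPTIMAL ESTIMATION OF THE CDR SPACE WITH LARGE $p$

We first construct the estimator. Let $N=\lfloor n/4\rfloor$. Let $\widetilde{\boldsymbol\Sigma}$ be the average of $\mathbf x_i\mathbf x_i^T$ over the first $n-2N$ observations. (If it is singular, then the output is arbitrary.) Sort the other $2N$ observations by $y$, and put $\widetilde{\mathbf x}_{(i)}=\widetilde{\boldsymbol\Sigma}^{-1/2}\mathbf x_{(i)}$. Define

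$$\mathcal C=\{\mathbf r\in\mathbb R^N:\ |r_1+\cdots+r_h|\le1\text{ for all }h\le N\}.$$

For $\mathbf w\in\mathbb R^N$, let $T_\kappa(\mathbf w)$ be $\mathbf w$ minus its projection onto $\kappa\mathcal C$. This is the taut string fit, which minimizes $\frac12\|\mathbf w-\mathbf g\|^2+\kappa(\sum_h|g_{h+1}-g_h|+|g_N|)$.

Take a $1/(8K_0)$-net $\mathcal N$ of the unit sphere with at most $(17K_0)^p$ points, and let

$$\mathcal V=\Big\{\sum_{k=1}^{K_0}t_k\mathbf v_k:\ \mathbf v_k\in\mathcal N,\ t_k\in n^{-1}\mathbb Z\cap[-2,2]\Big\}.$$

For every $\mathbf v\in\mathcal V$ and $\kappa\in\{1,\ldots,n\}$, compute weights from the odd observations and apply them to the even ones:

$$w_h=\mathbf v^T\widetilde{\mathbf x}_{(2h-1)},\qquad \mathbf g=T_\kappa(\mathbf w),\qquad \boldsymbol\eta(\mathbf v,\kappa)=\frac1{\|\mathbf g\|}\sum_{h=1}^Ng_h\widetilde{\mathbf x}_{(2h)}.\tag{3}$$

Set $\boldsymbol\eta=0$ if $\mathbf g=0$. Let $\widehat E$ be a subspace of least dimension that lies within distance $C_*\sqrt p$ of all of these vectors, where $C_*=C_*(\sigma,K_0)$ is sufficiently large. Our estimators are

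$$\widehat{\mathcal S}_*=\widetilde{\boldsymbol\Sigma}^{-1/2}\widehat E,\qquad \widehat K=\dim\widehat E.$$

They require no knowledge of $\lambda$, $V$, $K$, or $\boldsymbol\Sigma$. Put

$$\rho=\frac p{n\lambda}+\frac{pV^2}{n^3\lambda^4}.$$

**Theorem 1.** Under (2), for $1\le K\le K_0$,

$$b\min(1,\rho)\le\inf_{\widehat{\mathcal S}}\sup_{\mathcal M_K(\lambda,V)}EL(\widehat{\mathcal S})\le\sup_{\mathcal M_K(\lambda,V)}EL(\widehat{\mathcal S}_*)\le C\min(1,\rho).$$

The lower bound holds even if $\mathbf x\sim N(0,\mathbf I_p)$, $y$ is uniform on $[0,1)$, and all nonzero eigenvalues of $\boldsymbol\Psi$ lie in $[\lambda,3\lambda]$.

*Remark 1.* The second term of $\rho$ dominates when $\lambda<(V/n)^{2/3}$, which can happen even with bounded $V$. The examples behind the lower bound have normal covariates and a bounded response. They satisfy the variation condition of Zhu et al. (2006) whenever $V=o(n^r\sqrt p)$.

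The next theorem shows that tuning the slice size does not achieve this rate.

**Theorem 2.** Assume (2) and $K=1$.

(a) For every nonrandom slice size $c$, which may depend on $n,p,\lambda$, and $V$,
$$\sup_{\mathcal M_1(\lambda,V)}EL(\widehat{\mathcal S}_c)\ge b\min\Big(1,\frac{pV}{n^2\lambda^3}\Big).$$
The supremum may be restricted to normal covariates.

(b) Consider a sequence of models in $\mathcal M_1(\lambda,V)$ with normal covariates. If $c\le bn\lambda/(V\sqrt{\log n})$ and $\epsilon_n=p/(n\lambda)+p/(nc\lambda^2)\to0$, then $L(\widehat{\mathcal S}_c)=O_P(\epsilon_n)$.

*Remark 2.* When $c$ has the largest order allowed in (b), the second term of $\epsilon_n$ matches (a) up to a factor $\sqrt{\log n}$. SIR is hurt by narrow bumps of height about 1. Resolving them takes about $V/\lambda$ slices, most of which contain only noise. The taut string retains these bumps while smoothing the noise between them. The curves that are hard for every method have lower and wider bumps, of height about $V/(n\lambda)$.

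Substituting $V=n^r\sqrt p$ into Theorems 1 and 2(a) gives the following.

**Corollary 1.** Assume (2), with $p\le\sqrt n$ and $V=n^r\sqrt p$ for a fixed $0\le r<1/2$. Put $\lambda_*=p^{1/2}n^{r/2-3/4}$. The CDR space can be estimated consistently, uniformly over $\mathcal M_K(\lambda,V)$ with $1\le K\le K_0$, if and only if $\lambda/\lambda_*\to\infty$. For $K=1$, uniform consistency of SIR with nonrandom slice sizes requires $\lambda/(n^{(1-2r)/12}\lambda_*)\to\infty$.

*Remark 3.* We do not treat $V>\sqrt{np}/\log n$. For larger $V$, oscillations shorter than the gaps between responses become relevant. Diakonikolas, Kane, and Nikishkin (2015) studied that effect in univariate two-sample testing.

## 4. LIMITS TO THE DETERMINATION OF THE DIMENSION

**Theorem 3.** Assume (2).

(a) For $0\le K\le K_0$, $P(\widehat K\ne K)\le C\rho$ uniformly over $\mathcal M_K(\lambda,V)$.

(b) Let $1\le K\le K_0$, and suppose that $p^3\le nV^2$ and $\rho\to\infty$ as $n\to\infty$. Then every estimator of the dimension has maximal error probability at least $1/2-o(1)$ over $\mathcal M_{K-1}(\lambda,V)\cup\mathcal M_K(\lambda,V)$.

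The condition $p^3\le nV^2$ holds throughout Corollary 1. In that range the space and its dimension have the same threshold.

The search in (3) takes time exponential in $p$. To examine whether this can be avoided, we use the low-degree method (see Kunisky, Wein, and Bandeira 2019). Let $P_0$ be the model with $K=0$ in which $\mathbf x\sim N(0,\mathbf I_p)$ is independent of a uniform $y$.

**Theorem 4.** Assume (2). Let $1\le D\le p$, and suppose that, as $n\to\infty$,

$$\lambda=o\left[\min\left\{\Big(\frac{pV}{Dn^2}\Big)^{1/3},\ \Big(\frac pD\Big)^{3/8}\Big(\frac{V^2}{n^3}\Big)^{1/4}\right\}\right].\tag{4}$$

Then there is a mixture $P_1$ of sampling distributions from $\mathcal M_1(\lambda,V)$ such that

$$|E_1F-E_0F|\le o(1)\{\operatorname{var}_0(F)\}^{1/2}.$$

This holds uniformly over square-integrable statistics $F$ that are polynomials of degree at most $D$ in the covariates, with coefficients depending arbitrarily on the responses.

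*Remark 4.* Take $p=V=n^{2/5}$ and $\lambda=n^{-.42}$. Then $\widehat{\mathcal S}_*$ has risk $O(n^{-.12})$, and $\widehat K$ is consistent. SIR is not uniformly consistent for any sequence of slice sizes, and no polynomial of polylogarithmic degree separates $P_0$ from $P_1$ in the foregoing sense. This is evidence of computational hardness, not a proof of it. Tan, Shi, and Yu (2020) studied a computational barrier for SIR with sparse directions. Here the directions are unrestricted, and the mechanism is closer to the planted vector problem of Mao and Wein (2021).

## APPENDIX: PROOFS OF THEOREMS

### A.1 Notation

Put $\tau=V/(n\lambda)$. By (2),

$$\rho=\frac{p(\lambda+\tau^2)}{n\lambda^2},\qquad \rho\ge\tau^4\frac{np}{V^2}\ge\tau^4\log^2n,\qquad \rho\ge\frac{\log n}{n\lambda}\ge\frac1n.\tag{A.1}$$

Given the responses, the sorted covariates are independent (Yang 1977). We use three standard consequences of concentration and net arguments (Vershynin 2018, chaps. 4 and 6).

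(T1) If $\mathbf Y\in\mathbb R^p$ satisfies the first bound in (A), then $P(\|\mathbf Y\|>C\sqrt{p+t})\le e^{-t}$ for $t\ge 0$.

(T2) For $n'\ge p$ copies of $\mathbf z$, $\|n'^{-1}\sum\mathbf z_i\mathbf z_i^T-\mathbf I\|\le C\sqrt{p/n'}$ with probability at least $1-2e^{-p}$.

(T3) Let $\mathbf G$ have iid standard normal entries and at most $p$ columns, and let $\mathbf A$ be symmetric with trace 0. Then $\|\mathbf G^T\mathbf A\mathbf G\|\le C\{(p\operatorname{tr}\mathbf A^2)^{1/2}+p\|\mathbf A\|\}$ with probability at least $1-2e^{-p}$.

*The examples.* All lower bounds use one family. For $\xi\sim N(0,1)$, let $\psi(s)=E\operatorname{sign}(s+\xi)$. This function is odd, $|\psi|<1$, and $E\xi\psi(\xi)=\pi^{-1/2}$. Let $r_k(y)=(-1)^{\lfloor2^ky\rfloor}$, and let $\phi_p$ be the standard normal density on $\mathbb R^p$. For a unit vector $\boldsymbol\beta$ orthogonal to the coordinate vectors $\mathbf e_1,\ldots,\mathbf e_{K-1}$, take $\mathbf x=\mathbf z$ and give $(y,\mathbf z)$ the density

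$$\phi_p(\mathbf z)\{1+f(y)\psi(\boldsymbol\beta^T\mathbf z)\}\prod_{k<K}\{1+2\sqrt\lambda\,r_k(y)\psi(z_k)\},\qquad0\le y<1.\tag{A.2}$$

We use two choices of $f$. The first is $f=2\sqrt\lambda\,r_K$.

The second is the *bump prior* with height $a\in[4\sqrt\lambda,1]$. Let $B$ be the largest multiple of $2^K$ not exceeding $V/(10a)$, and let $q=\lfloor a^2/(4\lambda)\rfloor$. Divide $[0,1)$ into $B$ equal blocks and each block into $q$ equal cells. Independently in each block, choose one active cell and one sign uniformly at random. Let $f=\pm a$ on the left half of the active cell, $f=\mp a$ on its right half, and $f=0$ elsewhere. The function $f$ is drawn once for the whole sample. With $M=Bq$,

$$4\lambda\le\int f^2=\frac{a^2}q\le8\lambda,\qquad M\ge\frac{aV}{160\lambda}.\tag{A.3}$$

For either choice, every nonempty product of distinct functions among $f,r_1,\ldots,r_{K-1}$ integrates to 0. Hence $\mathbf z$ is exactly standard normal. Also, $y$ is uniform, and

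$$\mathbf m(y)=\pi^{-1/2}\Big\{f(y)\boldsymbol\beta+2\sqrt\lambda\sum_{k<K}r_k(y)\mathbf e_k\Big\}.$$

The span of $\mathbf e_1,\ldots,\mathbf e_{K-1},\boldsymbol\beta$ satisfies (1). By normality, every space satisfying (1) contains the range of $\boldsymbol\Psi$, so this span is the CDR space. The nonzero eigenvalues lie in $[4\lambda/\pi,8\lambda/\pi]$. The sum in (B) is at most $4aB+C\le V$. Thus every realization belongs to $\mathcal M_K(\lambda,V)$.

Taking $f=0$ gives a model $P_0\in\mathcal M_{K-1}(\lambda,V)$. Let $\mathbf Z$ be the $n\times p$ data matrix. After averaging over $f$, the likelihood ratio of the sample with respect to $P_0$ is

$$\ell_{\boldsymbol\beta}=\ell(\mathbf Z\boldsymbol\beta),\qquad \ell(\mathbf s)=E_f\prod_{i=1}^n\{1+f(y_i)\psi(s_i)\}.$$

We suppress the dependence on the responses. For independent copies $f$ and $f'$, put $\Phi(t)=E(1+t\int ff')^n$.

### A.2 Lemmas

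The first lemma bounds the energy of a taut string fitted to noise. Lifshits and Setterqvist (2015) obtained the corresponding order for Brownian motion.

**Lemma A.1.** Let $\boldsymbol\xi\in\mathbb R^N$ have independent centered coordinates. For $\kappa\ge1$,

$$E\operatorname{dist}^2(\boldsymbol\xi,\kappa\mathcal C)\le C\Big\{1+\kappa^{-2}\sum_h(1+E\xi_h^6)\Big\}.$$

*Proof.* Choose a power of two $l\in[2\kappa^2,4\kappa^2)$. Pad $\boldsymbol\xi$ with zeros and cut the indices into intervals of length $l$. For an interval $I$, let $S_I$ be the sum over $I$, and let $S_I^*$ be the largest absolute sum over an initial segment of $I$. Repeatedly bisect every interval with $|I|\ge2$ and $S_I^*>\kappa/2$. On each final interval, set $g_h=S_I/|I|$.

The partial sums of $\boldsymbol\xi-\mathbf g$ vanish at the ends of final intervals. Inside a final interval of length at least 2, they are bounded by $2S_I^*\le\kappa$. The squared distance is therefore at most $\sum_IS_I^2/|I|$.

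The intervals that were never bisected contribute at most $1+N/l$. Any other final interval has a parent $I'$ with $S_{I'}^*>\kappa/2$, and contributes at most

$$8(S_{I'}^*)^2/|I'|\le128(S_{I'}^*)^6/(\kappa^4|I'|).$$

The Doob and Marcinkiewicz–Zygmund inequalities give $E(S_{I'}^*)^6\le C|I'|^2\sum_{h\in I'}E\xi_h^6$. Summing over all dyadic $I'$ of length at most $l$ gives $Cl\kappa^{-4}\sum_hE\xi_h^6$, as required. ∎

**Lemma A.2.** We have $E_0\ell_{\boldsymbol\beta}\ell_{\boldsymbol\beta'}=\Phi(t)$ for some $t$ with $|t|\le|\boldsymbol\beta^T\boldsymbol\beta'|$. For the bump prior,

$$\Phi(t)\le\exp(C\mathcal I_at^2)\quad\text{when }|t|\le\min\Big(1,\frac{\tau}{160a}\Big),\qquad\text{where }\mathcal I_a=\frac{n^2\lambda^3}{aV}.$$

*Proof.* Under $P_0$, the pair $(\boldsymbol\beta^T\mathbf z,\boldsymbol\beta'^T\mathbf z)$ is normal and independent of $y$. The identity thus holds with $t=E_0\psi(\boldsymbol\beta^T\mathbf z)\psi(\boldsymbol\beta'^T\mathbf z)$. The Hermite expansion of $\psi$ gives $|t|\le|\boldsymbol\beta^T\boldsymbol\beta'|$.

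In each block, $f$ and $f'$ have the same active cell with probability $1/q$. Hence

$$\Phi(t)\le E\exp\Big(nt\int ff'\Big)=\Big\{1+\frac{\cosh(tna^2/M)-1}q\Big\}^B.$$

By (A.3), $|t|na^2/M\le1$. Because $\cosh u-1\le u^2$ for $|u|\le1$, we obtain $\log\Phi(t)\le t^2n^2(a^2/q)^2/M\le C\mathcal I_at^2$. ∎

**Lemma A.3.** The total variation distance between the mixtures indexed by $\boldsymbol\beta$ and $\boldsymbol\beta'$ is at most $C\|\boldsymbol\beta-\boldsymbol\beta'\|\{\log\Phi(1)\}^{1/2}$.

*Proof.* We use the argument behind the reverse logarithmic Sobolev inequality (Bakry, Gentil, and Ledoux 2014, sec. 5.5). Define $\ell^*$ like $\ell$, with the sign function in place of $\psi$. For $\boldsymbol\xi\sim N(0,\mathbf I_n)$,

$$\ell(\mathbf s)=E_{\boldsymbol\xi}\ell^*(\mathbf s+\boldsymbol\xi),\qquad\nabla\ell(\mathbf s)=E_{\boldsymbol\xi}\,\boldsymbol\xi\,\ell^*(\mathbf s+\boldsymbol\xi).$$

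Thus $\nabla\ell/\ell$ is the mean of the law with density $\ell^*(\mathbf s+\cdot)/\ell(\mathbf s)$ relative to $N(0,\mathbf I_n)$. The squared norm of a mean is at most twice the Kullback–Leibler divergence from $N(0,\mathbf I_n)$. Consequently,

$$\|\nabla\ell\|^2/\ell\le2\{E_{\boldsymbol\xi}(\ell^*\log\ell^*)-\ell\log\ell\}.$$

Average over the responses and over $\mathbf s\sim N(0,\mathbf I_n)$. Jensen's inequality gives $E\ell\log\ell\ge0$ and $E\ell^*\log\ell^*\le\log E(\ell^*)^2=\log\Phi(1)$. So $E\|\nabla\ell\|^2/\ell\le2\log\Phi(1)$.

Let $\boldsymbol\beta_u$ move at unit speed along a shortest arc from $\boldsymbol\beta$ to $\boldsymbol\beta'$, remaining orthogonal to $\mathbf e_1,\ldots,\mathbf e_{K-1}$. Under $P_0$, the vector $\mathbf Z\dot{\boldsymbol\beta}_u$ is standard normal and independent of $\mathbf Z\boldsymbol\beta_u$ and the responses. Therefore

$$E_0\Big(\frac d{du}\ell_{\boldsymbol\beta_u}^{1/2}\Big)^2=\frac14E\frac{\|\nabla\ell\|^2}{\ell}\le\frac12\log\Phi(1).$$

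Integration along the arc bounds the $L^2(P_0)$ distance between the square roots of the likelihood ratios. That distance dominates total variation. ∎

### A.3 Proof of Theorem 1

**The Upper Bound.** Because $L\le1$, we may assume that $\rho$ is below a small constant. By (A.1), $p/n$ and $\tau\sqrt{\log n}$ are then small, and $n\lambda$ is large.

Write $\mathbf R=\widetilde{\boldsymbol\Sigma}^{-1/2}\boldsymbol\Sigma^{1/2}$, $\mathbf m_i=\mathbf m(y_{(i)})$, and $\boldsymbol\varepsilon_i=\mathbf z_{(i)}-\mathbf m_i$, so that $\widetilde{\mathbf x}_{(i)}=\mathbf R\mathbf z_{(i)}$. Let $\lambda(\mathbf u)=\mathbf u^T\boldsymbol\Psi\mathbf u$. Let $\mathbf u_1,\ldots,\mathbf u_K$ be an orthonormal eigenbasis of $\boldsymbol\Psi$ in $\mathcal S$, with eigenvalues $\lambda_j\in[\lambda,1]$. Let $\mathcal G$ be generated by the first subsample, all responses, and the odd sorted covariates. There are four steps.

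*a. A regular event.* With probability at least $1-C\rho$, all responses lie in $J$, and

$$\|\mathbf R^T\mathbf R-\mathbf I\|\le C\sqrt{p/n},\qquad\max_iE(\|\mathbf P\mathbf z\|^2\mid y=y_{(i)})\le C\log n,\tag{A.4}$$

$$N\lambda(\mathbf u)\le\sum_{i=1}^{2N}(\mathbf u^T\mathbf m_i)^2\le3N\lambda(\mathbf u)\qquad\text{for all }\mathbf u\in\mathcal S.\tag{A.5}$$

The first bound in (A.4) follows from (T2). The second follows from a union bound, because $E\exp\{bE(\|\mathbf P\mathbf z\|^2|y)\}\le2$ by (A) and Jensen's inequality.

For (A.5), truncate the sub-Gaussian variable $\mathbf u_j^T\mathbf m$ at $C\sqrt{\log n}$. This gives $E(\mathbf u_j^T\mathbf m)^4\le C(\lambda_j\log n+1/n)\le C\lambda_j\log n$. The sample mean of $(\mathbf u_j^T\mathbf m)(\mathbf u_k^T\mathbf m)/\sqrt{\lambda_j\lambda_k}$ therefore has variance at most $C\log n/(n\lambda)\le C\rho$. Chebyshev's inequality for these $K^2$ means proves (A.5).

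Call this event $\mathcal E$. On it, $\|\mathbf m_i\|^2\le C\log n$, and $\mathbf t^T\boldsymbol\varepsilon_i$ has conditional variance at most $C\|\mathbf t\|^2\log n$ for every $\mathbf t$.

*b. Every vector in (3) is close to $\mathbf R\mathcal S$.* There are at most $e^{Cp}$ such vectors, because $p\ge\log n$. Given $\mathcal G$, each

$$(\mathbf I-\mathbf P)\mathbf R^{-1}\boldsymbol\eta=\sum_h\frac{g_h}{\|\mathbf g\|}(\mathbf I-\mathbf P)\mathbf z_{(2h)}$$

satisfies the hypothesis of (T1), by (A). With conditional probability at least $1-e^{-p}$, all of them have norm at most $C\sqrt p$. On $\mathcal E$, this implies $\widehat K\le K$ if $C_*$ is large enough.

*c. Every direction in $\mathcal S$ is detected.* Using only the first subsample, choose $\mathbf v_k\in\mathcal N$ with $\|\mathbf R^T\mathbf v_k-\mathbf u_k\|\le1/(2K_0)$ for $k\le K$. By (A.4), a net point nearest to $\mathbf R\mathbf u_k/\|\mathbf R\mathbf u_k\|$ will do.

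The map $\mathbf t\mapsto\mathbf P\mathbf R^T\sum t_k\mathbf v_k$ is within $1/2$ of an isometry onto $\mathcal S$. So each unit vector $\mathbf u_0\in\mathcal S$ has a preimage of norm at most 2. Rounding it gives $\mathbf v=\sum t_k\mathbf v_k\in\mathcal V$ such that $\mathbf u=\mathbf P\mathbf R^T\mathbf v$ satisfies $\|\mathbf u-\mathbf u_0\|\le C/n$. In particular, $\|\mathbf u\|\le2$ and $\lambda(\mathbf u)\ge\lambda/2$. Put

$$f_h=\mathbf u^T\mathbf m_{2h},\qquad f_h'=\mathbf u^T\mathbf m_{2h-1},\qquad\xi_h^{(k)}=\mathbf v_k^T\mathbf R\boldsymbol\varepsilon_{2h-1}.$$

Then $\mathbf w=\mathbf f'+\sum_kt_k\boldsymbol\xi^{(k)}$. By (B), (A.4), and (A.5),

$$\mathbf f^T\mathbf f'=\tfrac12(\|\mathbf f\|^2+\|\mathbf f'\|^2-\|\mathbf f-\mathbf f'\|^2)\ge\tfrac12N\lambda(\mathbf u)-CV\sqrt{\log n}\ge\tfrac13N\lambda(\mathbf u).$$

Expanding $\mathbf u$ in the eigenbasis gives

$$|\mathbf f^T(\mathbf w-\mathbf f')|\le C\lambda(\mathbf u)^{1/2}\max_{j,k}\Big|\sum_h\lambda_j^{-1/2}(\mathbf u_j^T\mathbf m_{2h})\xi_h^{(k)}\Big|.$$

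On $\mathcal E$, each of these $K^2$ sums has conditional second moment at most $Cn\log n$. Outside an event of probability $C\log n/(n\lambda)\le C\rho$, the right side is therefore at most $N\lambda(\mathbf u)/12$, simultaneously for all $\mathbf u_0$. Remove that event from $\mathcal E$, which remains $\mathcal G$-measurable.

Take $\kappa=\lfloor N\lambda/(48V)\rfloor$. Then $2K\le\kappa\le n$ and $\kappa\ge b/\tau$. Because $\mathbf w-\mathbf g\in\kappa\mathcal C$, summation by parts and (B) give $|\mathbf f^T(\mathbf w-\mathbf g)|\le2\kappa V\le N\lambda(\mathbf u)/12$. Hence

$$\mathbf f^T\mathbf g\ge N\lambda(\mathbf u)/6.\tag{A.6}$$

Next, let $\Delta=\sum_k\operatorname{dist}\{\boldsymbol\xi^{(k)},\kappa\mathcal C/(2K)\}$, which does not depend on $\mathbf u_0$. Because $\mathcal C$ is convex and symmetric,

$$\|\mathbf g\|=\operatorname{dist}(\mathbf w,\kappa\mathcal C)\le\|\mathbf f'\|+2\Delta.$$

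Apply Lemma A.1 given the responses and the first subsample. The sum of sixth moments over odd indices is at most the sum over all indices. The latter is unaffected by sorting and has expectation at most $Cn$. Thus $E(\Delta^21_{\mathcal E})\le C(1+n\tau^2)$. With $\Xi=1+\Delta^2/\{n(\lambda+\tau^2)\}$, we obtain

$$E(\Xi1_{\mathcal E})\le C,\qquad\|\mathbf g\|^2\le C\Xi n\{\lambda(\mathbf u)+\tau^2\}.\tag{A.7}$$

Define the *center* of $\boldsymbol\eta$ as $\boldsymbol\eta^\circ=E(\mathbf R^{-1}\boldsymbol\eta|\mathcal G)=\sum_hg_h\mathbf m_{2h}/\|\mathbf g\|\in\mathcal S$. By (A.6) and (A.7),

$$(\mathbf u^T\boldsymbol\eta^\circ)^2\ge\frac{bn\lambda(\mathbf u)^2}{\Xi\{\lambda(\mathbf u)+\tau^2\}}\ge\frac{bp}{\Xi\rho}.$$

Also, $\|\boldsymbol\eta^\circ\|\le C\sqrt n$ by (A.5), so replacing $\mathbf u$ by $\mathbf u_0$ changes the inner product by at most $C/\sqrt n$. On $\mathcal E\cap\{\Xi\rho\le1\}$, we conclude that

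$$\max_{\boldsymbol\eta}|\mathbf u_0^T\boldsymbol\eta^\circ|\ge\gamma:=b\{p/(\Xi\rho)\}^{1/2}\qquad\text{for every unit }\mathbf u_0\in\mathcal S.\tag{A.8}$$

*d. Conclusion.* Choose $K$ centers $\boldsymbol\eta_1^\circ,\ldots,\boldsymbol\eta_K^\circ$ that maximize the absolute determinant in $\mathcal S$. This choice is $\mathcal G$-measurable. Under (A.8), they form a basis. By Cramer's rule, every center has coefficients in $[-1,1]$ in that basis. The matrix with these columns therefore has smallest singular value at least $\gamma/\sqrt K$.

Put $\zeta^2=1+p^{-1}\sum_k\|\mathbf R^{-1}\boldsymbol\eta_k-\boldsymbol\eta_k^\circ\|^2$. By (A) and (A.4), $E(\zeta^2|\mathcal G)\le C$ on $\mathcal E$. Each $\boldsymbol\eta_k^\circ$ is within $C\zeta\sqrt p$ of $\mathbf R^{-1}\widehat E$. Under (A.8), every unit vector of $\mathcal S$ is consequently within

$$\delta=C\zeta\sqrt{\Xi\rho}$$

of $\mathbf R^{-1}\widehat E$, where we take $C\ge1$.

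Now $E(\delta^21_{\mathcal E})\le C\rho$. Outside an event of probability $C\rho$, we thus have $\mathcal E$, $\delta<1$ (hence $\Xi\rho\le1$), and the conclusion of step b. These imply $\widehat K=K$ and $\|\mathbf P_{\mathbf R^{-1}\widehat E}-\mathbf P\|\le\delta$.

Finally, $\boldsymbol\Sigma^{1/2}\widehat{\mathcal S}_*=(\mathbf R^T\mathbf R)\mathbf R^{-1}\widehat E$. By (A.4), the loss is then at most $C(\delta^2+p/n)$. Taking expectations proves the upper bound.

**The Lower Bound.** We first choose $f$ so that $\log\Phi(1)\le C\mathcal I$ for a number $\mathcal I$ with $\min(1,p/\mathcal I)\ge b\min(1,\rho)$.

If $\tau<640\sqrt\lambda$, then $\rho\le Cp/(n\lambda)$. Take $f=2\sqrt\lambda\,r_K$ and $\mathcal I=n\lambda$.

Otherwise, take the bump prior with $a=\min(1,\tau/160)$ and $\mathcal I=\mathcal I_a$. Lemma A.2 then applies to all $|t|\le1$, and

$$\frac p{\mathcal I}=\frac{pV^2}{160n^3\lambda^4}\ge b\rho\quad\text{if }\tau\le160,\qquad\frac p{\mathcal I}=\tau^3\frac{np}{V^2}\ge\log^2n\quad\text{if }\tau>160.\tag{A.9}$$

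Let $d=p-K\ge p/2$ and $\epsilon^2=b\min(1/\mathcal I,1/d)$, with $b\le 1/2$ small. For $\boldsymbol\omega\in\{-1,1\}^d$, put

$$\boldsymbol\beta_{\boldsymbol\omega}=(1-d\epsilon^2)^{1/2}\mathbf e_K+\epsilon\sum_{j=1}^d\omega_j\mathbf e_{K+j}.$$

By Lemma A.3, mixtures whose indices differ in one coordinate are within total variation $1/2$. Under the uniform prior on $\boldsymbol\omega$, any estimate of $\omega_j$ therefore errs with probability at least $1/4$, as in Assouad's lemma.

The $(K+j,K)$ entry of $\mathbf P$ is $(1-d\epsilon^2)^{1/2}\epsilon\omega_j$. Estimate $\omega_j$ by the sign of that entry in an estimated projection $\widehat{\mathbf P}$. Each error contributes at least $\epsilon^2/2$ to $\|(\widehat{\mathbf P}-\mathbf P)\mathbf e_K\|^2\le L$. The Bayes risk is thus at least $d\epsilon^2/8\ge b\min(1,\rho)$. ∎

### A.4 Proof of Theorem 2

By affine equivariance, we may take $\boldsymbol\Sigma=\mathbf I$ and $\mathcal S=\operatorname{span}(\mathbf e_1)$. The sorted data matrix is then $\mathbf Z=(\mathbf s,\mathbf G)$, where $\mathbf G$ has iid standard normal entries and is independent of $\mathbf s$.

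Let $\mathbf Q$ be the centering projection in $\mathbb R^n$. Let $\boldsymbol\Pi$ be the projection onto centered vectors that are constant on slices. Put

$$\alpha=\frac{H-1}{n-1}\le\frac12,\qquad\mathbf A=\boldsymbol\Pi-\alpha\mathbf Q,\qquad\theta=\mathbf s^T\mathbf A\mathbf s,\qquad\omega=\sqrt{pH}+p.$$

The SIR direction maximizes $\mathbf v^T\mathbf Z^T\mathbf A\mathbf Z\mathbf v/\|\mathbf Q\mathbf Z\mathbf v\|^2$. Denote the maximum by $\mu$. If the maximizer is $(1,\mathbf t^T)^T$, then $L=\|\mathbf t\|^2/(1+\|\mathbf t\|^2)$, and stationarity gives

$$\mathbf G^T(\mu\mathbf Q-\mathbf A)\mathbf G\,\mathbf t=\mathbf G^T(\mathbf A-\mu\mathbf Q)\mathbf s.\tag{A.10}$$

We have $\operatorname{tr}\mathbf A=0$, $\operatorname{tr}\mathbf A^2\le H$, and $\|\mathbf A\|\le1$. By (T2), (T3), and the independence of $\mathbf G$ and $\mathbf s$, the following hold with probability tending to 1, uniformly in $c$:

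$$\tfrac n2\mathbf I\le\mathbf Z^T\mathbf Q\mathbf Z\le2n\mathbf I,\qquad\|\mathbf G^T\mathbf A\mathbf G\|\le C\omega,\qquad\tfrac12\sqrt p\,\|\mathbf r\|\le\|\mathbf G^T\mathbf r\|\le2\sqrt p\,\|\mathbf r\|,\tag{A.11}$$

the last for all $\mathbf r\in\operatorname{span}(\boldsymbol\Pi\mathbf s,\mathbf Q\mathbf s)$. On this event, $\|\boldsymbol\Pi\mathbf s\|^2=\theta+\alpha\|\mathbf Q\mathbf s\|^2$, with $H/4\le\alpha\|\mathbf Q\mathbf s\|^2\le2H$. It follows that

$$\|\mathbf A\mathbf s\|^2\le C(|\theta|+H),\qquad\|\mathbf G^T\mathbf A\mathbf s\|\le C(|\theta|+\omega),\qquad|\mu|\le C(|\theta|+\omega)/n.\tag{A.12}$$

Let $\mathbf A_0$ have entry $1/c$ when $i\ne j$ lie in the same slice, and 0 otherwise. Then $\mathbf A-\mathbf A_0=(1/c-\alpha)\mathbf I-(1-\alpha)\mathbf 1\mathbf 1^T/n$, with $0\le1/c-\alpha\le1/n$. Before sorting, the entries of $\mathbf s$ are iid standard normal. Therefore

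$$E|\theta-\mathbf s^T\mathbf A_0\mathbf s|\le2.\tag{A.13}$$

**Part (a).** Use the bump prior with $a=1$.

*a. The signal is small.* Condition on the responses and the active cells, but not on the signs. A *cluster* is either the set of observations in one active cell or a single observation outside the active cells. The subvectors of $\mathbf s$ on different clusters are independent and symmetric, and $Es_i^2=1$.

Let $\nu_h$ count the ordered pairs $i\ne j$ in slice $h$ that share a cluster, and let $\nu=\sum_h\nu_h$. These pairs contribute at most $\nu/c$ to the conditional $L^1$ norm of $\mathbf s^T\mathbf A_0\mathbf s$.

Clusters are disjoint intervals of ranks, so two clusters share at most one slice. By symmetry, the contributions of distinct unordered pairs of clusters are orthogonal. The rest of $\mathbf s^T\mathbf A_0\mathbf s$ therefore has conditional second moment at most

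$$2c^{-2}\sum_h(c+\nu_h)^2\le4H+4\nu^2/c^2.$$

The expected number of observations in active cells is $n/q$, and the expected number of ordered pairs in a common active cell is at most $n^2/(qM)$. Hence $E\nu\le(n/q)\min(c,n/M)$. By (A.3) and (A.13), with probability at least $.9$,

$$|\theta|\le C(\sqrt H+\theta_0),\qquad\theta_0=n\lambda\min(1,H\lambda/V).\tag{A.14}$$

*b. The noise is large.* Let $k=H-1$. The Wishart matrix $\mathbf W=\mathbf G^T\boldsymbol\Pi\mathbf G$ has a tridiagonal reduction (Silverstein 1985) with leading block

$$\begin{pmatrix}\chi_k^2&\chi_k\chi_{p-2}\\ \chi_k\chi_{p-2}&\chi_{p-2}^2+\chi_{k-1}^2\end{pmatrix},$$

where the three chi variables are independent. Evaluating this block at $(1,1)/\sqrt2$ shows that $\lambda_{\max}(\mathbf W)\ge k+b\omega$ with probability at least $.95$, because $p$ is large.

The leading eigenvector of $\mathbf W$ is independent of $(\mathbf Q-\boldsymbol\Pi)\mathbf G$. At that vector, the quadratic form of $\mathbf G^T\mathbf A\mathbf G$ equals $(1-\alpha)\lambda_{\max}(\mathbf W)-\alpha\chi^2_{n-H}$. Now $(1-\alpha)k=\alpha(n-H)$ and $\alpha\sqrt n\le\sqrt H$. So, with probability at least $.9$,

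$$\lambda_{\max}(\mathbf G^T\mathbf A\mathbf G)\ge b\omega.\tag{A.15}$$

*c. The eigenvector.* The events (A.11), (A.14), and (A.15) hold together with probability at least $1/2$. Work on their intersection. The loss is bounded below by a constant unless the maximizer is proportional to $(1,\mathbf t^T)^T$ with $\|\mathbf t\|\le\delta_0$, where $\delta_0$ is a small constant. Suppose that this is the case.

By (A.15), $\mu\ge b\omega/n$. Evaluating the numerator at the maximizer and using (A.12) gives

$$b\omega\le\theta+C\delta_0(|\theta|+\omega).$$

For small $\delta_0$, this forces $\theta\ge b\omega$. Because $p$ is large, (A.14) then gives $\theta\le C\theta_0$. Hence $0<\mu\le C\theta/n\le C\lambda\le1/4$.

The matrix on the left of (A.10) has norm at most $C\theta$. On the right, projecting by $\boldsymbol\Pi$ gives

$$\|(\mathbf A-\mu\mathbf Q)\mathbf s\|\ge(1-\alpha-\mu)\|\boldsymbol\Pi\mathbf s\|\ge\sqrt H/8.$$

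Thus $\|\mathbf t\|^2\ge bpH/\theta_0^2$ by (A.11). Because $\theta_0^2\le n^2\lambda^3H/V$, we get $\|\mathbf t\|^2\ge bpV/(n^2\lambda^3)$. This bounds the Bayes risk from below and proves (a).

**Part (b).** Write $\mathbf s=\mathbf f+\boldsymbol\varepsilon$, where $\mathbf f$ is the conditional mean given the responses. As in step a of Section A.3, with probability tending to 1 all responses lie in $J$, $\|\mathbf f\|^2\ge n\lambda/2$, and all conditional second moments of the $s_i$ are at most $C\log n$.

The within-slice sum of squares of $\mathbf f$ is at most $2cV\max_i|f_i|$. By the restriction on $c$,

$$\mathbf f^T\mathbf A_0\mathbf f\ge(1-1/c)\|\mathbf f\|^2-CcV\sqrt{\log n}\ge\|\mathbf f\|^2/4.$$

Moreover, $\mathbf f^T\mathbf A_0\boldsymbol\varepsilon=O_P(\|\mathbf f\|\sqrt{\log n})$, and $E(\boldsymbol\varepsilon^T\mathbf A_0\boldsymbol\varepsilon)^2\le(2/c)\sum_iE\varepsilon_i^4\le CH$. The condition $\epsilon_n\to0$ gives $\omega=o(n\lambda)$. By (A.13), $\theta\ge bn\lambda$ with probability tending to 1.

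Consequently, $\theta/(2n)\le\mu\le C\theta/n$ and $\mathbf G^T(\mu\mathbf Q-\mathbf A)\mathbf G\ge(\theta/8)\mathbf I$. In particular, the maximizer has a nonzero first coordinate. Because $\theta\le2n$, (A.12) gives $\|(\mathbf A-\mu\mathbf Q)\mathbf s\|^2\le C(\theta+H)$. Then (A.10) yields $\|\mathbf t\|^2\le Cp(\theta+H)/\theta^2\le C\epsilon_n$. ∎

### A.5 Proof of Theorem 3

Part (a) was obtained in steps a–d of Section A.3. For $K=0$, steps a and b suffice.

For part (b), let $\lambda_*=(pV^2/n^3)^{1/4}$. The condition $p^3\le nV^2$ says that $\lambda_*\ge p/n$. So $\rho\to\infty$ implies $\lambda_*/\lambda\to\infty$, and

$$\tau^2/\lambda=(n\lambda_*/p)(\lambda_*/\lambda)^3\to\infty.$$

We may therefore use the bump prior with $a=\min(1,\tau/160)$, and (A.9) gives $\mathcal I_a/p\to0$.

Let the last $d=p-K+1$ coordinates of $\boldsymbol\beta$ be independent and uniform on $\{\pm d^{-1/2}\}$. By Lemma A.2 and the sub-Gaussian bound for a sum of signs,

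$$E_0(E_{\boldsymbol\beta}\ell_{\boldsymbol\beta})^2\le E\exp\{C\mathcal I_a(\boldsymbol\beta^T\boldsymbol\beta')^2\}\le(1-2C\mathcal I_a/d)^{-1/2}\to1.$$

Thus a mixture over $\mathcal M_K(\lambda,V)$ approaches $P_0\in\mathcal M_{K-1}(\lambda,V)$ in total variation. The two error probabilities of any procedure sum to at least $1-o(1)$. ∎

### A.6 Proof of Theorem 4

Take $K=1$, $t=\sqrt{D/p}$, and the bump prior with $a=\min\{1,\tau/(160t)\}$. This height is admissible for large $n$, because (4) gives

$$\frac{\tau^2}{t^2\lambda}=\frac{pV^2}{Dn^2\lambda^3}\ge(p/D)^{-1/8}V^{1/2}n^{1/4}\to\infty.$$

Let $\boldsymbol\beta$ be uniform on $\{\pm p^{-1/2}\}^p$, and let $P_1$ be the resulting mixture.

Given the responses, expand $\ell$ in Hermite polynomials. Let $w_k\ge0$ be the expected squared norm of its component of degree $k$, so that $w_0=1$. The degree-$k$ components of $\ell_{\boldsymbol\beta}$ and $\ell_{\boldsymbol\beta'}$ have inner product $w_k(\boldsymbol\beta^T\boldsymbol\beta')^k$. Applying Lemma A.2 to two unit vectors with inner product $t$ gives $\sum_kw_kt^k\le\exp(C\mathcal I_at^2)$.

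For independent $\boldsymbol\beta$ and $\boldsymbol\beta'$, the odd moments of $\boldsymbol\beta^T\boldsymbol\beta'$ vanish, and the moment of even order $k$ is at most $(k/p)^{k/2}$. The projection of $dP_1/dP_0-1$ onto polynomials of degree at most $D$ therefore has squared norm

$$\sum_{k=1}^Dw_kE(\boldsymbol\beta^T\boldsymbol\beta')^k\le\sum_{k\ge1}w_kt^k\le\exp(C\mathcal I_at^2)-1.$$

By (4),

$$\mathcal I_at^2=\max\Big\{\frac{Dn^2\lambda^3}{pV},\ 160\Big(\frac Dp\Big)^{3/2}\frac{n^3\lambda^4}{V^2}\Big\}\to0.$$

The Cauchy–Schwarz inequality, applied to $F-E_0F$, completes the proof. ∎
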